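# The Price of an Untrusted Server in Federated Learning with Secure Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-device federated learning, a server works with $N$ clients but aggregates over only $n\ll N$ of them at a time. Secure aggregation and on-device noise can replace a trusted server within one such cohort. We show that they cannot replace it across cohorts, unless clients carry secrets between rounds. Whatever a protocol without such secrets computes with privacy $\varepsilon\le1$, a trusted server can compute with privacy $\tilde O(\varepsilon\sqrt{n/N})$. This holds for every task that treats clients symmetrically, for any number of adaptively chosen, overlapping cohorts, and under computational privacy. The proof extends privacy amplification by shuffling to fully interactive protocols. For vector summation, the squared error must grow by a factor $N/n$, and distributed discrete Gaussian noise attains this factor, including its leading constant in the high-privacy regime. We also determine the optimal error for convex learning.

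## 1 Introduction

Federated learning (FL) trains a model on data that stay on user devices. Distributed differential privacy (DP) aims to protect these data from the coordinating server as well. Kairouz, Liu, and Steinke [KLS21] gave a standard design: clients add discrete Gaussian noise to their updates, and secure aggregation (SecAgg) reveals only the modular sum. They showed that one such round is essentially as accurate as a round run by a trusted server.

Training takes many rounds, however, and each round involves a small cohort. A trusted server benefits from the whole population, because it can hide which clients it sampled or pool many cohorts before adding noise. As [KLS21] point out, amplification by sampling gives no protection against the party that contacts the clients. This leaves open the question behind their work: can an untrusted server match a trusted one *over the whole computation*? One might try overlapping cohorts, an adaptive schedule, nonlinear encodings, or stronger cryptography inside each round. We show that none of these closes the gap.

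**Organization.** This section states the results and discusses earlier work. Section 2 gives the definitions. Section 3 proves the privacy theorem. Section 4 proves matching bounds on accuracy, and Section 5 lists open questions.

### 1.1 Main Results

There are $N\ge2$ clients, and client $i$ holds $x_i$. An *$n$-cohort protocol* has three properties, formalized in Definition 4.

- **Cohorts:** In each round the server contacts at most $n$ clients, chosen using everything it has seen. A client may be contacted any number of times.
- **Aggregation:** The server receives an arbitrary randomized function of the cohort's data. This may be the output of SecAgg, a shuffler, or trusted hardware, or the server's entire view of a cryptographic protocol.
- **Memory:** Clients keep no secret between rounds other than their data. They may keep state whose secrecy is not needed for privacy.

Statelessness is a usual assumption in cross-device FL [K+21], and the system of [KLS21], with SecAgg as a black box, has this form. We only require the server's complete view to be private. We make no assumption about how privacy is accounted across rounds.

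**Privacy.** For a protocol $\Pi$, let $\Pi^{\mathrm{sh}}$ be the following algorithm for a trusted server. It assigns the $N$ records to the clients by a secret uniform permutation, simulates $\Pi$, and publishes the simulated server's view.

**Theorem 1 (Privacy of Cohort Protocols).** *Let $\Pi$ be an $(\varepsilon,\delta)$-DP $n$-cohort protocol, and let $\beta\in(0,\frac12]$. Suppose that*
$$\varepsilon':=13\cdot\frac{e^\varepsilon-1}{\sqrt{e^\varepsilon+1}}\cdot\sqrt{\frac{n\log(1/\beta)}{N-1}}\le1 .$$
*Then $\Pi^{\mathrm{sh}}$ is $(\varepsilon',\,3\beta+32\delta)$-DP. If $\Pi$ is efficient and $1/\beta$ is polynomial, the same implication holds for computational DP.*

The bound does not depend on the number of rounds, the communication, or the data domain. It is as good as one can expect. If $N/n$ disjoint cohorts each apply randomized response to the OR of their bits, then on inputs with at most one nonzero bit, $\Pi^{\mathrm{sh}}$ is a shuffle of $N/n$ randomized responses. Theorem 1 matches the optimal bound for that case [FMT21] up to constants.

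Now consider any task whose success criterion ignores the order of the clients, such as empirical risk minimization or learning from i.i.d. samples. If $\Pi$ solves it, so does $\Pi^{\mathrm{sh}}$. Hence every lower bound for a trusted server applies to cohort protocols with $\varepsilon$ replaced by $\varepsilon'$. For example, take $\varepsilon\le1$ and suppose that a trusted server needs $F/\varepsilon'$ clients at the parameters of Theorem 1. Then a cohort protocol needs
$$N=\Omega\left(\frac{F^2}{\varepsilon^2\,n\log(1/\beta)}\right).$$

The theorem also has a positive reading. One hidden shuffle before training amplifies privacy against an outside analyst, whatever schedule of batches and epochs follows.

**Accuracy.** For the summation problem of [KLS21] we obtain the leading constant. Let $x_i\in\mathbb R^d$ with $\|x_i\|_2\le1$, and write $\bar x=\sum_{i=1}^Nx_i$. Under $\frac12\varepsilon^2$-concentrated DP, a trusted server attains mean squared error $d/\varepsilon^2$.

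**Theorem 2 (Accuracy of Summation).** *Suppose that a $\frac12\varepsilon^2$-concentrated DP $n$-cohort protocol outputs $Y$ with $\mathbb E\|Y-\bar x\|_2^2\le R$ for all inputs, where $0<R<N^2$. Then*
$$R\ \ge\ \Big(1-(R/N^2)^{1/5}\Big)^5\cdot\frac Nn\cdot\frac{d}{e^{\varepsilon^2}-1}.$$
*Conversely, SecAgg with discrete Gaussian noise attains any $R>\lceil N/n\rceil\, d/\varepsilon^2$.*

The first factor tends to $1$ whenever the error in the *mean* tends to zero. So for small $\varepsilon$ and $n\ll N$, no protocol improves on the distributed Gaussian even by a constant factor. The loss $N/n$ is substantial: this ratio ranges from $34$ to several thousand in the experiments of [KLS21].

**Theorem 3 (Accuracy of Convex Learning).** *Let each client hold a convex $1$-Lipschitz loss on the unit ball of $\mathbb R^d$. Let $\varepsilon\le1$ and $dN/n\ge36$. Among $\frac12\varepsilon^2$-concentrated DP $n$-cohort protocols, the optimal worst-case expected excess average loss is*
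$$\Theta\left(\min\left\{1,\ \frac{\sqrt d}{\varepsilon\sqrt{nN}}\right\}\right).$$

A trusted server attains $O(\sqrt d/(\varepsilon N))$ [BST14]. The lower bounds in Theorems 2 and 3 also hold for efficient protocols under computational privacy, up to negligible terms, when $d$, $1/\varepsilon$, and $e^{\varepsilon^2}$ are polynomial.

All of the loss arises between cohorts. Within a cohort, we show that discrete Gaussians with suitably staggered centers sum to *exactly* a discrete Gaussian (Proposition 13). This gives an exact distributed implementation of the continuous Gaussian mechanism on any grid.

### 1.2 Related Work

**Distributed DP.** Distributed noise generation goes back to [DKM+06], and [KLS21] combined the discrete Gaussian [CKS20] with SecAgg [B+17]. Later work determined the communication cost of one aggregation up to logarithmic factors [CCKS22]. One aggregation can in fact evaluate any function when all clients are honest [BEGI25], which is one reason we allow arbitrary functions within a cohort. Other discretizations of the Gaussian mechanism are studied in [KP26, RS26].

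**Amplification by Shuffling.** Amplification was proved in [EFM+19, CSU+19], and Feldman, McMillan, and Talwar [FMT21] obtained the optimal dependence on $\varepsilon$. These theorems concern $n=1$, with each client speaking once. The idea of using amplification to transfer central lower bounds is from [EFM+19].

The closest work to ours is by Lowy and Razaviyayn [LR23]. They use shuffling to obtain the rate in Theorem 3, up to logarithmic factors, for fixed disjoint silos under a compositionality assumption on the per-round privacy losses. Such assumptions are restrictive in general, since full interaction can be exponentially stronger than sequential interaction [JMR20]. To our knowledge, Theorem 1 is new even for fully interactive local DP.

**Interactive Lower Bounds.** Lower bounds for particular tasks in the interactive local model [BNO08, CSS12, DR19] use the fact that independent inputs stay independent given the transcript. Overlapping cohorts destroy this property, and these arguments do not address computational privacy. Overlapping batches are studied for continual counting in [TKMS23].

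**Persistent Secrets.** The protocols of [BBG+24, BKP25] correlate noise across rounds by passing secret shares to later cohorts. Our results show that some secret must cross between rounds to reach trusted-server accuracy, as long as the server knows who participates.

**Techniques.** Conditioning on an event and dividing its relative entropy among coordinates is the method of parallel repetition [Raz98]. Its efficient form, using random continuations, appears in [HPWP10, CP15]. Lemma 8 adapts this method to privacy. Section 4.2 uses fingerprinting [BUV14] with the beta prior of [SU17]. Proposition 13 is a probabilistic reading of a classical product formula for theta functions, and Kemp [Kem97] gave a related decomposition of the discrete Gaussian.

## 2 Preliminaries

Logarithms are natural, norms are Euclidean, and $\varepsilon>0$.

**Definition 4 (Cohort Protocol).** An $n$-cohort protocol has finitely many rounds $t=1,\dots,T$. Let $h_t=(y_1,\dots,y_t)$ be the history after round $t$. The history $h_{t-1}$ determines a set $C_t\subseteq[N]$ with $|C_t|\le n$. The message $y_t$ is drawn, with fresh randomness, from a distribution determined by $h_{t-1}$ and $(x_i)_{i\in C_t}$. The server's view is $h_T$, and its output is a function of $h_T$.

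Public randomness and the server's coins are rounds with $C_t=\emptyset$. We write $P_x$ for the distribution of the view on input $x$, and $\mathbb E_x$ for expectation under $P_x$.

For statistical privacy, Definition 4 includes all fully interactive local protocols, even those with stateful clients. Such a client can redraw its earlier coins from their conditional distribution given its input and the history.

**Definition 5 (Differential Privacy [DKM+06, BS16]).** A protocol is $(\varepsilon,\delta)$-DP if $P_{x'}(E)\le e^\varepsilon P_x(E)+\delta$ for all events $E$ and all $x,x'$ that differ in one entry. It is $\frac12\varepsilon^2$-concentrated DP if the Rényi divergences satisfy $\mathrm D_\alpha(P_{x'}\|P_x)\le\frac12\varepsilon^2\alpha$ for all $\alpha>1$, whenever one of $x,x'$ is obtained from the other by setting one entry to zero.

The second notion of neighbors is the one in [KLS21], so that the constants are comparable.

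**Definition 6 (Computational Privacy, cf. [MPRV09]).** Let $\lambda$ be a security parameter. A protocol is *efficient* if $N$ and $T$ are polynomial in $\lambda$ and each round can be sampled in polynomial time from any history. It is computationally $(\varepsilon,\delta)$-DP if the inequality above holds, up to a negligible term, for events decided by polynomial-size circuits. It is computationally concentrated DP if, for neighbors $x,x'$, the distributions $P_x$ and $P_{x'}$ are respectively indistinguishable from two distributions that satisfy the divergence bounds.

A *test* is a bounded real function of the view and of independent coins. It is *approximable* if it is polynomially bounded and, for every inverse polynomial $\nu$, some polynomial-size randomized circuit computes it with expected absolute error at most $\nu$ on every view.

**Lemma 7 (Privacy and Tests).** *Let $x,x'$ be neighbors, and put $\theta=\frac{e^\varepsilon-1}{e^\varepsilon+1}$ and $\chi=e^{\varepsilon^2}-1$. Under $(\varepsilon,\delta)$-DP, every test $\phi$ with values in $[0,B]$ satisfies*
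$$\mathbb E_{x'}\phi\le e^\varepsilon\,\mathbb E_x\phi+B\delta,\tag{1}$$
$$|\mathbb E_{x'}\phi-\mathbb E_x\phi|\le\theta\,(\mathbb E_x\phi+\mathbb E_{x'}\phi)+B\delta.\tag{2}$$
*Under $\frac12\varepsilon^2$-concentrated DP, every test $\phi$ satisfies*
$$\mathbb E_{x'}\phi-\mathbb E_x\phi\le\sqrt{\chi\,\mathbb E_x\phi^2}.\tag{3}$$
*Under computational privacy these hold for approximable tests, up to negligible terms, provided $e^\varepsilon$ (respectively $\chi$) is polynomial.*

*Proof.* For (1), apply DP to the test that accepts with probability $\phi/B$. For (2), multiply (1) by $1-\theta$, use $(1-\theta)e^\varepsilon=1+\theta$, and repeat with $x,x'$ exchanged. The bound $\mathrm D_2\le\varepsilon^2$ says that the likelihood ratio has variance at most $\chi$ under $P_x$, so (3) follows from Cauchy–Schwarz.

In the computational case, apply these arguments to the approximating circuit, clipped to the range of $\phi$. Its first two moments change negligibly between indistinguishable distributions. The approximation costs at most a fixed polynomial times $\sqrt\nu$, and $\nu$ is an arbitrary inverse polynomial. ∎

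## 3 Privacy Amplification for Cohort Protocols

Fix an input $x$ and a bounded function $f$ of the view. Let $M_t=M_t(h_t)$ be the expected value of $f$ when the protocol is continued from $h_t$ *with input $x$*. This is defined for every history, including those produced by other inputs. We have $M_0=\mathbb E_xf$ and $M_T=f$.

The cohort structure enters through one fact. If $x'$ agrees with $x$ outside entry $i$, then
$$\mathbb E_{x'}[M_t\mid h_{t-1}]=M_{t-1}\qquad\text{whenever }i\notin C_t,\tag{4}$$
because such a round has the same conditional distribution under both inputs.

We use (4) to build, for each client, a baseline whose expectation that client cannot change. For most clients the baseline is close to $f$. We then apply privacy only to the small difference between the two.

**Lemma 8 (Baselines).** *Let $f$ take values in $[\beta,1]$, and let $p=\mathbb E_xf$. There are tests $w_1,\dots,w_N$ such that:*

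1. *$0\le w_i\le4$;*
2. *$\mathbb E_{x'}w_i=p$ for every $x'$ that agrees with $x$ outside entry $i$;*
3. *the quantities $H_i:=\mathbb E_x(\sqrt f-\sqrt{w_i})^2$ satisfy $\sum_iH_i\le4np\log(1/\beta)$.*

*Proof.* Draw $c$ uniformly from $[\frac14,\frac27]$. We prove the three claims for each fixed $c$. Put $\rho_t=M_t/M_{t-1}$, and split these factors according to whether client $i$ takes part:
$$u_{i,t}=\prod_{s\le t:\ i\in C_s}\rho_s,\qquad v_{i,t}=p\prod_{s\le t:\ i\notin C_s}\rho_s .$$
Thus $u_{i,t}v_{i,t}=M_t$. Let $\tau_i$ be the first time at which $u_{i,t}<c$, or $T$ if there is no such time. Define $w_i=v_{i,\tau_i}$.

Whenever $u_{i,t}\ge c$, we have $v_{i,t}\le1/c\le4$. A round in which $u_{i,t}$ falls below $c$ contains client $i$, so it leaves $v_{i,t}$ unchanged. This proves the first claim.

By (4), $v_{i,t}$ is a bounded martingale under $P_{x'}$. Optional stopping gives the second claim.

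For the third claim, let $Q$ be the distribution with density $f/p$ with respect to $P_x$. Under $Q$, the conditional distribution of $y_t$ has density $\rho_t$ with respect to its conditional distribution under $P_x$. Hence
$$\mathbb E_Q[1/\rho_t\mid h_{t-1}]=1,\qquad k_t:=\mathbb E_Q[\log\rho_t\mid h_{t-1}]\ge0,$$
and
$$\sum_t\mathbb E_Qk_t=\mathbb E_Q\log(f/p)\le\log(1/\beta).$$

Let $z_i=1/u_{i,\tau_i}$ and $\psi(z)=z-1-\log z$. Since $1/u_{i,t}$ is a $Q$-martingale, $\mathbb E_Qz_i=1$. The event $\{t\le\tau_i,\ i\in C_t\}$ is determined by $h_{t-1}$, and each round has at most $n$ clients. Therefore
$$\sum_i\mathbb E_Q\psi(z_i)=\sum_i\mathbb E_Q\log u_{i,\tau_i}=\sum_i\mathbb E_Q\sum_{t\le\tau_i:\ i\in C_t}k_t\le n\log(1/\beta).\tag{5}$$

Next, $\mathbb E_xf=\mathbb E_xw_i=p$ and $\mathbb E_Qz_i=1$ give
$$H_i=2p-2\,\mathbb E_x\sqrt{fw_i}=p\cdot\mathbb E_Q\left[1+z_i-2\sqrt{w_i/f}\right].$$
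We bound the bracket in two cases.

- If $z_i\le1/c$, then $\tau_i=T$ and $w_i/f=z_i$. The bracket equals $(1-\sqrt{z_i})^2$. This is at most $\psi(z_i)$, because $\log z\le2(\sqrt z-1)$.
- If $z_i>1/c\ge\frac72$, the bracket is at most $1+z_i\le4\psi(z_i)$. Indeed, $3z-5-4\log z$ is positive at $z=\frac72$ and increasing beyond it.

So $H_i\le4p\,\mathbb E_Q\psi(z_i)$, and (5) completes the proof. ∎

The random threshold $c$ makes the baselines efficiently computable.

**Lemma 9 (Computing the Baselines).** *If the protocol is efficient, $f$ has a polynomial-size circuit, and $1/\beta$ is polynomial, then each $w_i$ is approximable.*

*Proof.* A circuit that knows $x$ can continue the protocol from any history, because there is no hidden state to recover. Since $M_t\ge\beta$, polynomially many continuations estimate every $M_t$ within a factor $1\pm\nu/T$, except with negligible probability. This gives all $u_{i,t}$ and $v_{i,t}$ within a factor $1\pm O(\nu)$. The computed stopping time is then correct unless $c$ is within a factor $1\pm O(\nu)$ of some $u_{i,t}$, which has probability $O(T\nu)$. After clipping to $[0,4]$, the expected error is $O(T\nu)$. ∎

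We now show that, for any fixed test, a typical client has much less influence than its privacy guarantee permits.

**Proposition 10 (Average Influence).** *Let the protocol be $(\varepsilon,\delta)$-DP, let $f$ take values in $[\beta,1]$, and let $p=\mathbb E_xf$. Let $J$ be a set of $N-1$ clients. For each $i\in J$, let $x^i$ agree with $x$ outside entry $i$, and put $p_i=\mathbb E_{x^i}f$. Define*
$$\kappa=\frac{(e^\varepsilon-1)^2}{e^\varepsilon+1},\qquad\eta=\sqrt{\frac{\kappa\, n\log(1/\beta)}{N-1}},\qquad\bar p=\frac1{N-1}\sum_{i\in J}p_i.$$
*Then*
$$\frac1{N-1}\sum_{i\in J}|p_i-p|\le\eta\,(5p+\bar p)+9\delta .$$

*Proof.* Fix $i\in J$, and write $w=w_i$ and $\mathbb E^+=\mathbb E_x+\mathbb E_{x^i}$. By Lemma 8,
$$p_i-p=\mathbb E_{x^i}(f-w)-\mathbb E_x(f-w).$$
The positive and negative parts of $f-w$ lie in $[0,1]$ and $[0,4]$. Applying (2) to each gives
$$|p_i-p|\le\theta\,\mathbb E^+|f-w|+5\delta.\tag{6}$$

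Let $r=\eta/\theta$ and $\phi=\big(|f-w|-r(f+w)\big)_+\in[0,4]$. By the AM–GM inequality,
$$|f-w|=|\sqrt f-\sqrt w|\,(\sqrt f+\sqrt w)\le\frac{(\sqrt f-\sqrt w)^2}{2r}+r(f+w).$$
Hence $\mathbb E_x\phi\le H_i/(2r)$. Applying (1) to $\phi$ gives
$$\mathbb E^+|f-w|\le r\,\mathbb E^+(f+w)+\mathbb E^+\phi\le r(3p+p_i)+\frac{(1+e^\varepsilon)H_i}{2r}+4\delta .$$
Substitute this into (6) and use $\theta^2(1+e^\varepsilon)=\kappa$:
$$|p_i-p|\le\eta(3p+p_i)+\frac{\kappa H_i}{2\eta}+9\delta .$$
By Lemma 8, the average of $H_i$ over $J$ is at most $4p\eta^2/\kappa$. Averaging gives the result. ∎

It remains to pass from a typical client to a specified record.

*Proof of Theorem 1.* Note that $\varepsilon'=13\eta$, so $\eta\le\frac1{13}$. Consider neighboring datasets $D=(a,z_2,\dots,z_N)$ and $D'=(a',z_2,\dots,z_N)$, and an event $E$. Let $f=\beta+(1-\beta)\mathbf 1_E$. Write $p_D$ and $p_{D'}$ for the expectations of $f$ under $\Pi^{\mathrm{sh}}(D)$ and $\Pi^{\mathrm{sh}}(D')$.

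Define a hybrid input as follows. Delete a uniformly random one of $z_2,\dots,z_N$, include both $a$ and $a'$, and shuffle the resulting $N$ records. Let $q$ be the expectation of $f$ when $\Pi$ runs on this input.

The hybrid can be generated by shuffling $D$ and then overwriting with $a'$ a uniformly random position other than the one assigned to $a$. Apply Proposition 10 to each outcome of the shuffle and average. This gives
$$|q-p_D|\le\eta(5p_D+q)+9\delta .$$
The hybrid is symmetric in $a$ and $a'$, so the same inequality holds for $D'$. In particular,
$$(1-5\eta)p_D\le(1+\eta)q+9\delta,\qquad(1-\eta)q\le(1+5\eta)p_{D'}+9\delta .$$
Eliminating $q$,
$$p_D\le\frac{(1+\eta)(1+5\eta)}{(1-\eta)(1-5\eta)}\,p_{D'}+\frac{18\delta}{(1-\eta)(1-5\eta)}\le e^{13\eta}p_{D'}+32\delta .$$
For the last step, the logarithm of the first fraction is convex in $\eta$, vanishes at $0$, and equals $\log\frac{21}8<1$ at $\eta=\frac1{13}$.

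Since $\mathbf 1_E\le f\le\mathbf 1_E+\beta$ and $e^{\varepsilon'}\le3$, we obtain
$$\mathbb P[\Pi^{\mathrm{sh}}(D)\in E]\le e^{\varepsilon'}\,\mathbb P[\Pi^{\mathrm{sh}}(D')\in E]+3\beta+32\delta .$$

Finally, suppose that privacy is computational and that $E$ is decided by a polynomial-size circuit. The condition $\varepsilon'\le1$ gives $e^\varepsilon=O(N)$, so $r=\sqrt{(1+e^\varepsilon)n\log(1/\beta)/(N-1)}$ is polynomial. Privacy was applied only to $(f-w_i)_+$, $(w_i-f)_+$, and $\phi$. These are $(1+r)$-Lipschitz in $w_i$, so they are approximable by Lemma 9. By Lemma 7, the argument goes through with a negligible additional term. This term is uniform over inputs and clients, because a circuit may depend on the worst choice for each $\lambda$. ∎

## 4 Theoretical Utility Analysis

Combining Theorem 1 with central lower bounds would lose constant and logarithmic factors. To avoid this, we use an additive version of Lemma 8. Throughout this section the protocol is $\frac12\varepsilon^2$-concentrated DP, and $\chi=e^{\varepsilon^2}-1$.

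### 4.1 Dividing the Variance Among Clients

The next lemma says that each unit of output variance can protect at most $n$ clients.

**Lemma 11 (Variance Shares).** *Let $Y\in\mathbb R^d$ be a bounded function of the view, and fix an input $x$. There are bounded functions $g_1,\dots,g_N$ of the view such that*
$$\mathbb E_{x'}g_i=\mathbb E_{x'}Y-\mathbb E_xY$$
*for every $x'$ that agrees with $x$ outside entry $i$, and*
$$\sum_i\mathbb E_x\|g_i\|^2\le n\cdot\mathbb E_x\|Y-\mathbb E_xY\|^2 .$$
*If the protocol is efficient and $Y$ is efficiently computable and polynomially bounded, then the coordinates of each $g_i$ are approximable.*

*Proof.* Define $M_t$ as in Section 3, with $f=Y$, and let
$$g_i=\sum_{t:\ i\in C_t}(M_t-M_{t-1}).$$
Then $Y-\mathbb E_xY-g_i$ is the sum of the increments in rounds without client $i$. By (4), it has mean zero under $P_{x'}$. Under $P_x$ the increments are orthogonal, and $C_t$ is determined by $h_{t-1}$. Thus
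$$\sum_i\mathbb E_x\|g_i\|^2=\sum_t\mathbb E_x\Big[|C_t|\cdot\|M_t-M_{t-1}\|^2\Big]\le n\,\mathbb E_x\|Y-\mathbb E_xY\|^2 .$$
In the efficient case, each $M_t$ can be estimated by random continuations. ∎

### 4.2 Fingerprinting

For $k\in[N]$ and $b>0$, we draw a random input as follows.

1. Draw $B_1,\dots,B_d$ independently from $\mathsf{Beta}(b/2,b/2)$.
2. Choose a uniformly random set of $k$ *active* clients. All other clients hold $0$.
3. Give each active client an independent vector in $\{\pm1/\sqrt d\}^d$. Its coordinates are independent, and coordinate $j$ is positive with probability $B_j$.

Let $\mu$ be the mean of an active vector, so that $\mu_j=(2B_j-1)/\sqrt d$. Beta–binomial conjugacy and $\mathbb E(2B_j-1)^2=1/(b+1)$ give
$$\mathbb E[\mu\mid x]=\frac{\bar x}{k+b},\qquad\mathbb E\|\bar x\|^2=k+\frac{k(k-1)}{b+1}=\frac{k(k+b)}{b+1}.\tag{7}$$

**Proposition 12 (Correlation with the Sum).** *Suppose that $Y$ is bounded and $\mathbb E_x\|Y-\mathbb E_xY\|^2\le V$ for every input $x$. For the random input above,*
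$$\frac{b}{k(k+b)}\,\mathbb E\langle Y,\bar x\rangle\le\sqrt{\frac{\chi\, n\, V}{d\,(N-k+1)}} .$$

*Proof.* Let $I$ be a uniformly random active client, and put $\xi=x_I-\mu$. Given $x$, the output is independent of $(I,\mu)$. By (7),
$$\mathbb E[\xi\mid x]=\frac{\bar x}k-\frac{\bar x}{k+b}=\frac{b\,\bar x}{k(k+b)}.$$
So the left side of the claim equals $\mathbb E\langle Y,\xi\rangle$.

Let $x^0$ be $x$ with entry $I$ set to zero, and condition on $(\mu,x^0)$. Then $I$ is uniform among the $N-k+1$ zero entries of $x^0$. The vector $\xi$ is independent of $I$, has mean zero, and has independent coordinates of variance at most $1/d$.

Let $g_1,\dots,g_N$ be given by Lemma 11 at the input $x^0$. These functions do not depend on $(I,\xi)$, and they have mean zero under $P_{x^0}$. Since $\xi$ has mean zero,
$$\mathbb E_{I,\xi}\,\mathbb E_x\langle Y,\xi\rangle=\mathbb E_{I,\xi}\langle\mathbb E_xY-\mathbb E_{x^0}Y,\ \xi\rangle=\mathbb E_{I,\xi}\,\mathbb E_x\langle g_I,\xi\rangle .$$
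Apply (3) to the test $\langle g_I,\xi\rangle$, and then Jensen's inequality. The last expression is at most
$$\sqrt{\chi\,\mathbb E_{I,\xi}\,\mathbb E_{x^0}\langle g_I,\xi\rangle^2}\le\sqrt{\frac\chi d\,\mathbb E_I\,\mathbb E_{x^0}\|g_I\|^2}\le\sqrt{\frac{\chi\,n\,V}{d\,(N-k+1)}} .$$
Averaging over $(\mu,x^0)$ finishes the proof. ∎

The only test used is $\langle g_I,\xi\rangle$. For efficient protocols it is approximable, so under computational privacy the proposition holds up to a negligible term.

### 4.3 An Exact Distributed Gaussian

The mechanism of [KLS21] approaches our lower bound as its grid becomes fine. A small change makes its noise exactly Gaussian on every grid. For $\mu\in\mathbb R$, let $\mathcal N_{\mathbb Z}(\mu,\sigma^2)$ be the distribution on $\mathbb Z$ with mass proportional to $e^{-(y-\mu)^2/2\sigma^2}$ at $y$.

**Proposition 13 (Convolution of Staggered Discrete Gaussians).** *Let $\mu\in\mathbb R$ and $\sigma>0$. For $j\in[n]$, independently draw*
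$$Z_j\sim\mathcal N_{\mathbb Z}\left(\mu_j,\frac{\sigma^2}n\right),\qquad\mu_j=\frac{2\mu+n+1-2j}{2n}.$$
*Then $\sum_jZ_j\sim\mathcal N_{\mathbb Z}(\mu,\sigma^2)$.*

*Proof.* Jacobi's triple product identity states that, for $0<q<1$ and $w\ne0$,
$$\sum_{y\in\mathbb Z}q^{y^2}w^y=\prod_{\ell\ge1}(1-q^{2\ell})(1+q^{2\ell-1}w)(1+q^{2\ell-1}w^{-1}).$$
Take $q=e^{-1/2\sigma^2}$ and $w=e^{\mu/\sigma^2}z$. This shows that the generating function of $\mathcal N_{\mathbb Z}(\mu,\sigma^2)$ is a constant times
$$\prod_{\ell\ge1}\left(1+e^{-(\ell-\frac12-\mu)/\sigma^2}z\right)\left(1+e^{-(\ell-\frac12+\mu)/\sigma^2}z^{-1}\right).\tag{8}$$
For $Z_j$, the quantities $\ell-\frac12\mp\mu$ in (8) are replaced by
$$n(\ell-\tfrac12-\mu_j)=\big(n(\ell-1)+j\big)-\tfrac12-\mu,\qquad n(\ell-\tfrac12+\mu_j)=\big(n\ell+1-j\big)-\tfrac12+\mu .$$
As $\ell\ge1$ and $j\in[n]$ vary, each of $n(\ell-1)+j$ and $n\ell+1-j$ takes every positive integer value exactly once. So the product of the generating functions of the $Z_j$ is also a constant times (8). The two constants agree, since generating functions equal $1$ at $z=1$. ∎

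> **Algorithm 1: Summation within a cohort of size $n$**
>
> **Parameters:** Granularity $\gamma>0$; modulus $m$; noise scale $\sigma=1/(\gamma\varepsilon)$.
>
> **Public randomness:** $U\in[0,1)^d$, distributed as the fractional part of $\mathcal N(0,\sigma^2I_d)$.
>
> **Client $j\in[n]$:** Round each coordinate of $x_j/\gamma$ toward zero to obtain $\tilde x_j\in\mathbb Z^d$. Draw each coordinate $u$ of $Z_j$ independently as in Proposition 13, with $\mu=-U_u$. Submit $\tilde x_j+Z_j \bmod m$ to SecAgg.
>
> **Server:** Lift the sum to $(-m/2,m/2]^d$, add $U$, and multiply by $\gamma$.

**Corollary 14 (Exactness).** *In Algorithm 1, $G=U+\sum_jZ_j$ has distribution $\mathcal N(0,\sigma^2I_d)$, and the server's view is a function of $\sum_j\tilde x_j+G$. In particular, the algorithm is $\frac12\varepsilon^2$-concentrated DP for all $\gamma,m,n,d$.*

*Proof.* Given that a sample of $\mathcal N(0,\sigma^2)$ has fractional part $u$, its integer part has distribution $\mathcal N_{\mathbb Z}(-u,\sigma^2)$. So Proposition 13 gives the first claim. The server sees the fractional part of $\sum_j\tilde x_j+G$ and its integer part modulo $m$. Since $\|\tilde x_j\|\le1/\gamma$, privacy follows from that of the Gaussian mechanism [BS16]. ∎

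Thus any privacy analysis of the Gaussian mechanism applies to Algorithm 1 by postprocessing. Exactness requires all $n$ noise shares to be present and secret.

### 4.4 Putting Everything Together

*Proof of Theorem 2.* Project $Y$ onto the ball of radius $N$, which does not increase the error. Let $s=(R/N^2)^{1/5}\in(0,1)$, and use the random input of Section 4.2 with $b=1/s-1$ and $k=\lceil sN\rceil$.

Write $\Sigma=\mathbb E\|\bar x\|^2$. By (7), $\Sigma\ge k^2/(b+1)\ge s^3N^2$, so $R\le s^2\Sigma$. By Cauchy–Schwarz,
$$\mathbb E\langle Y,\bar x\rangle\ge\Sigma-\sqrt{R\Sigma}\ge(1-s)\Sigma .$$
Apply Proposition 12 with $V=R$. Since $\frac{b\Sigma}{k(k+b)}=\frac b{b+1}=1-s$ and $N-k+1\ge(1-s)N$, we get
$$(1-s)^2\le\sqrt{\frac{\chi\, nR}{d(1-s)N}} .$$
This rearranges to the lower bound.

For the upper bound, partition the clients into $\lceil N/n\rceil$ cohorts, run Algorithm 1 on each with its own size, and add the results. Each client takes part once, so Corollary 14 gives privacy. Without modular reduction, the error is a rounding bias of norm at most $N\gamma\sqrt d$, plus centered Gaussian noise with expected squared norm $\lceil N/n\rceil d/\varepsilon^2$. For fixed $\gamma$, the effect of modular reduction tends to zero in $L^2$ as $m\to\infty$. This holds uniformly in $x$, because the inputs are bounded and the noise is Gaussian. Take $\gamma$ small and then $m$ large. ∎

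*Proof of Theorem 3.* For the lower bound, let client $i$ have loss $y\mapsto-\langle y,x_i\rangle$. An output $Y$ in the unit ball has excess average loss $(\|\bar x\|-\langle Y,\bar x\rangle)/N$.

Put $A=\sqrt{dN/(2\chi n)}$. Since $\chi\le2\varepsilon^2$ for $\varepsilon\le1$, we have $A\ge\frac1{2\varepsilon}\sqrt{dN/n}\ge3$. Use the random input with $b=2$ and $k=\lfloor\min\{A/3,N/2\}\rfloor\ge1$. By (7) and $\|\bar x\|\le k$,
$$\mathbb E\|\bar x\|\ge\frac{\mathbb E\|\bar x\|^2}k=\frac{k+2}3 .$$
Proposition 12 with $V=1$ gives
$$\mathbb E\langle Y,\bar x\rangle\le\frac{k(k+2)}{2A}\le\frac{k+2}6 .$$
So the expected excess loss is at least
$$\frac{k+2}{6N}\ge\min\left\{\frac{\sqrt d}{36\,\varepsilon\sqrt{nN}},\ \frac1{12}\right\}.$$

For the upper bound, run $K$ steps of projected subgradient descent and average the iterates. In each step, sum the $N$ subgradients using the protocol of Theorem 2 with privacy parameter $\varepsilon/\sqrt K$. By composition [BS16], the whole protocol is $\frac12\varepsilon^2$-concentrated DP.

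Up to an arbitrarily small $L^2$ error, each estimate of the average subgradient is unbiased and has second moment at most $1+\lceil N/n\rceil dK/(\varepsilon N)^2$. The standard bound for stochastic subgradient descent then gives excess loss
$$O\left(\sqrt{\frac1K+\frac d{\varepsilon^2nN}}\right).$$
Take $K=\lceil\varepsilon^2nN/d\rceil$. The bound $O(1)$ holds for any output in the unit ball. ∎

Both lower bounds use privacy only through Proposition 12, so they extend to computational privacy as claimed.

## 5 Concluding Remarks

Secure aggregation can reproduce the Gaussian mechanism exactly within a cohort. Across cohorts, a trusted server keeps an advantage of about $\sqrt{N/n}$ in the privacy parameter on every symmetric task. A system that aims to remove this advantage must enlarge its cohorts, hide participation from the server, or carry secrets between rounds. Changing the noise, the schedule, or the cryptography within a round is not enough.

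We leave open (a) whether $e^{\varepsilon^2}-1$ in Theorem 2 can be replaced by $\varepsilon^2$ in high dimension, which would make the constant sharp outside the high-privacy regime, (b) how accuracy depends on the number of secret bits carried between rounds under statistical privacy, and (c) the best constant in Theorem 1.
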